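# A Cube-Root Law for Communication in Policy Evaluation Under Multiple Behavior Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits each agent must send for a network to solve its pooled projected Bellman equation, when the agents follow different behavior policies and share a known map from $S$ states to $M$ features. Let $1/\kappa$ be a lower bound on the canonical correlations between the features and their temporal differences. For large $M$ and $\kappa$, for $(M\kappa)^3\le S\le 2^{\kappa}$, and for every connected network of at least $\log_2 M$ agents, the worst-case cost per agent is $M\min\{M,(\kappa^2\log S)^{1/3}\}$ up to logarithmic factors. When the pooled state distribution is stationary for the target policy, one can take $\kappa^2=1/(1-\gamma^2)$, where $\gamma$ is the discount factor. The cost then grows as the cube root of the effective horizon until it reaches $M^2$, and this rate is again tight. The upper bound is attained by a preconditioned gradient-temporal-difference recursion. The lower bound holds for all randomized interactive protocols, even if the environment is known and only the behavior policies are private.

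## I. Introduction

Suppose that $N$ agents explore separate copies of one Markov decision process, each under its own behavior policy. They want a linear approximation to the value function of a common target policy. Each agent may see only a small region of the state space, so they have to cooperate.

Valcarcel Macua, Chen, Zazo and Sayed [1] formulated this task as one projected Bellman equation for the pooled experience of the network. They addressed it with a diffusion version of the gradient-temporal-difference (GTD) algorithm [2]. Each of its messages has length proportional to the number $M$ of features, which raises the question of how much communication is needed in total.

Two answers are immediate. The agents can add up their $M\times M$ matrices, at a cost of about $M^2$ bits each. They can also iterate on vectors. In the favorable on-policy case, with perfectly normalized features, the projected Bellman operator contracts at rate $\gamma$, so iterating it costs about $M/(1-\gamma)$ bits.

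There is a third resource. The feature map is common knowledge, so a transition can be described by the names of its two states. This takes $2\log_2 S$ bits, however large $M$ is. We use a sample of such names to build a deliberately coarse preconditioner, and then run a GTD recursion. Balancing the two phases reduces the dependence on the horizon to its cube root.

We also prove that nothing substantially better is possible. Under the conditions of Corollary 1, and up to logarithmic factors, the optimal number of bits per agent is

$$
M\min\big\{M,(\kappa^2\log S)^{1/3}\big\}\ \text{ in general},\qquad
M\min\Big\{M,\Big(\frac{\log S}{1-\gamma}\Big)^{1/3}\Big\}\ \text{ on-policy}.
$$

The condition number $\kappa$ is defined in Section II. Section III describes the protocol, and Section IV states the bounds. The upper bound holds for any number of agents. The lower bound matches it once there are logarithmically many, and for a fixed $N\ge20$ it loses $O(1/N)$ in the exponent.

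### A. Related works

Distributed policy evaluation with different behavior policies was developed further in [3], [4]. For heterogeneous federated temporal-difference learning, the method of [5] uses $O(a^{-2}\log(1/\varepsilon))$ exchanges of vectors. Here $a$ is proportional to $1-\gamma$ and to the least eigenvalue of the feature covariances. When all agents sample from the same distribution, a single exchange can suffice [6]. We know of no earlier bound for heterogeneous agents and general linear features that is both nearly linear in $M$ and sublinear in the horizon.

Existing lower bounds in reinforcement learning restrict the protocol. The bound of [7], which is linear in the horizon, concerns tabular Q-learning with intermittent averaging. The bounds of [8] concern one round of communication. The study of unrestricted protocols for convex optimization goes back to [9], and [10], [11] give quadratic lower bounds for linear algebra without a constraint on conditioning. Bounds that depend on the condition number are known for matrix-vector queries [12], [13]. Those do not apply here, because our messages are arbitrary. Our reduction from eigenvalue detection is in the spirit of [12].

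The protocol combines known tools: leverage-score sampling [14], successive halving of a regularizer [15], and the heavy-ball analysis [16]. Sampled matrices serve as preconditioners for distributed regression in [11] and for tabular Markov chains in [17].

The lower bound adapts the density-restoring idea of [18] and the corruption method [19]. Products in a group have been used before to hide information from communicating players [20]. We prove the mixing property that we need by a gradient estimate in the style of [21]. The embedding into a decision process uses Krivine's sine transform [22].

### B. Notation

We write $|\cdot|$ for the Euclidean norm, $|w|_B^2=w^\top Bw$, and $\|\cdot\|$ for the operator norm. The least singular value is $\sigma_{\min}$, and $P_V$ is the orthogonal projection onto $V$. We set $\ell=\log_2S$, with $S\ge2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

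## II. The Pooled Bellman Equation

### A. Local data and global solution

State $s$ has a feature vector $x_s\in\mathbb R^M$, and the map $s\mapsto x_s$ is known to all agents. For a transition $(s,s')$, let $\delta_{ss'}=x_s-\gamma x_{s'}$.

Agent $k$ holds weights $\mu_k(s,s')\ge0$ and rewards $r_k(s,s')$. In the setting of [1],

$$
\mu_k(s,s')=\tau_k\,d^{\phi_k}(s)\,p^\pi_{ss'} . \tag{1}
$$

Here $d^{\phi_k}$ is the stationary distribution of the behavior policy $\phi_k$, and $p^\pi$ is the transition kernel of the target policy $\pi$. The weights $\tau_k>0$ sum to one.

Put $\mu=\sum_k\mu_k$ and

$$
\Sigma=\sum_{s,s'}\mu\,x_sx_s^\top,\quad
\Gamma=\sum_{s,s'}\mu\,\delta_{ss'}\delta_{ss'}^\top,\quad
A=\sum_{s,s'}\mu\,x_s\delta_{ss'}^\top,\quad
b=\sum_{k,s,s'}\mu_kr_k\,x_s .
$$

We write $A_k$ and $b_k$ for the contributions of agent $k$. The network seeks $w^o=A^{-1}b$. As in [1], accuracy is measured by the projected Bellman error

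$$
J_{\rm PB}(w)=|b-Aw|^2_{\Sigma^{-1}} .
$$

The weights $\mu_k$ may also be importance-weighted sample frequencies. In that case $w^o$ is the least-squares temporal-difference estimate that a fusion center would compute from all the samples.

### B. Conditioning

The singular values of $\Sigma^{-1/2}A\Gamma^{-1/2}$ are the uncentered canonical correlations between $x_s$ and $\delta_{ss'}$. They are at most one. We let $\kappa\ge1$ be a bound such that

$$
\|\Gamma^{1/2}A^{-1}\Sigma^{1/2}\|\le\kappa . \tag{2}
$$

The left side does not depend on the basis chosen for the features.

We call the network *on-policy* if the two marginals of $\mu$ are equal. Under (1), this says that $\sum_k\tau_kd^{\phi_k}$ is stationary for $\pi$. It is the condition given in [1] for recovering the on-policy solution, and it allows the individual behaviors to be very different.

**Lemma 1.** *If the network is on-policy and $\Sigma\succ0$, then (2) holds with $\kappa=(1-\gamma^2)^{-1/2}$.*

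*Proof.* Equality of the marginals gives $A+A^\top=\Gamma+(1-\gamma^2)\Sigma$. Hence $A$ is invertible, and

$$
\sqrt{1-\gamma^2}\,|w|_\Gamma|w|_\Sigma\le w^\top Aw\le|w|_\Sigma|Aw|_{\Sigma^{-1}} .\qquad\blacksquare
$$

## III. Multi-Agent Learning

### A. Communication model

The agents are the nodes of a known, connected, undirected graph. They take turns sending bits, and whose turn it is depends only on earlier bits and shared coins. A bit may be any randomized function of the sender's data and of what the sender has heard. It reaches all neighbors and is charged once. Local computation is free. The *cost* of a protocol is the largest number of bits sent by any one agent.

Our protocol uses only two operations on a spanning tree: concatenating lists and adding integer vectors. In both, each agent sends one message towards the root and relays one message back.

### B. Sharing transitions by name

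Let $\lambda$ be a lower bound on the eigenvalues of $\Sigma$ and $\Gamma$, and let $p$ be the allowed failure probability. Define

$$
z_{ss'}=\begin{bmatrix}x_s\\ \delta_{ss'}\end{bmatrix},\qquad
Z=\sum_{s,s'}\mu\,z_{ss'}z_{ss'}^\top=\begin{bmatrix}\Sigma&A\\A^\top&\Gamma\end{bmatrix},\qquad
\eta=\min\Big\{\frac14,\Big(\frac{\ell}{\kappa}\Big)^{1/3}\Big\}.
$$

The agents approximate $Z$ in $i_*=\lceil\log_2(5/\lambda)\rceil$ stages, starting from $Z_0=0$. Set $\lambda_i=5\cdot2^{-i}$, set $\eta_i=1/2$ for $i<i_*$ and $\eta_{i_*}=\eta$, and let

$$
m_i=\lceil3\eta_i^{-2}\ln(8Mi_*/p)\rceil .
$$

At stage $i$, each transition with $z_{ss'}\ne0$ is assigned the unit weight

$$
\omega_i(s,s')=\big(3m_i\,z_{ss'}^\top(Z_{i-1}+\lambda_{i-1}I)^{-1}z_{ss'}\big)^{-1}. \tag{3}
$$

Agent $k$ rounds each ratio $\mu_k(s,s')/\omega_i(s,s')$ to an adjacent integer, independently and without bias. It lists the name $(s,s')$ that many times. The lists are concatenated, truncated to $24Mm_i$ entries, and distributed. Every agent then forms $Z_i$, the sum of $\omega_iz_{ss'}z_{ss'}^\top$ over the list.

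Only names are sent, because everyone can compute (3). An agent that observes features but not states may use the name of any state with the observed features.

### C. Preconditioned primal-dual recursion

Let $\tilde\Sigma,\tilde A,\tilde\Gamma$ be the blocks of $Z_{i_*}$, and define

$$
\tilde E=\tilde\Sigma^{-1/2}\tilde A\tilde\Gamma^{-1/2},\qquad
R=(\tilde E^\top\tilde E+16\eta^2I)^{1/2},
$$

$$
F=\tilde\Sigma^{-1/2}A\tilde\Gamma^{-1/2}R^{-1},\qquad \bar b=\tilde\Sigma^{-1/2}b .
$$

Agent $k$ can compute its shares $F_k$ and $\bar b_k$ from $A_k$ and $b_k$. With $\chi=1+12\eta\kappa$ and $\beta=(1-\frac1{2\chi})^2$, the network runs

$$
\theta_{i+1}=\beta\theta_i+\tfrac12(\bar b-Fy_i),\qquad
y_{i+1}=y_i+\tfrac12F^\top\theta_{i+1}, \tag{4}
$$

from $\theta_0=y_0=0$. This is a preconditioned form of the Arrow–Hurwicz recursion behind GTD, in which the second update uses the new dual variable.

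> **Algorithm 1: GTD with a shared sample of transitions.**
>
> 1. Run the $i_*$ sampling stages of Section III-B.
> 2. Run (4) for $\lceil C\chi\log(\chi/\varepsilon)\rceil$ steps. Compute each sum over agents on the tree, after rounding the local shares to a grid of width $c\varepsilon/(\chi^2N\sqrt M)$.
> 3. Return $\hat w=\tilde\Gamma^{-1/2}R^{-1}y$, where $y$ is the last iterate.

Apart from logarithms, step 1 costs $M\ell/\eta^2$ bits and step 2 costs $M(1+\eta\kappa)$ bits. Our choice of $\eta$ balances the two.

## IV. Performance Analysis

### A. Data model

**Assumption 1.** The data are scaled so that $|x_s|\le1$, $\sum\mu\le1$ and $\sum\mu_kr_k^2\le1$. Moreover, $\Sigma\succeq\lambda I$ and $\Gamma\succeq\lambda I$ for a known $\lambda>0$.

**Assumption 2.** The matrix $A$ is invertible and satisfies (2) for a known $\kappa$.

Both assumptions concern only the pooled data. The scaling gives $J_{\rm PB}(0)\le1$, and $\lambda$ enters the upper bound only through its logarithm. We do not assume that the value function lies in the span of the features.

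### B. Achievable cost

**Theorem 1 (Upper bound).** *Let Assumptions 1 and 2 hold, and let $\varepsilon,p\in(0,1/2]$. On every connected network there is a protocol that gives all agents the same $\hat w$, with $J_{\rm PB}(\hat w)\le\varepsilon^2$ with probability at least $1-p$, at cost*

$$
O\Big(M\min\big\{M,\ \ell+(\kappa^2\ell)^{1/3}\big\}\,\log^2\frac{NM\kappa}{\lambda\varepsilon p}\Big).
$$

*Algorithm 1 attains the second term of the minimum.*

*Proof.* See Appendix A. ∎

### C. Detecting a slow mode

The lower bound rests on the following problem. Each of $L$ players holds $J$ matrices, and all the matrices $U_{l,j}$ are independent and Haar distributed on $O(n)$. Let

$$
W_j=U_{L,j}\cdots U_{1,j}.
$$

Let $\vartheta(W)$ be the least $|\varphi|$ for which $e^{\mathrm i\varphi}$ is an eigenvalue of $W$. We call $W$ *far* if $\vartheta(W)\ge1/n$ and *near* if $\vartheta(W)\le1/(4n)$.

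The players write on a common blackboard. Its contents and the shared coins determine a label, far or near, for each $j$. An *error* occurs at $j$ if $W_j$ is of one type and receives the other label.

**Theorem 2 (Slow-mode detection).** *Let $n$ be even and sufficiently large, and let $20\le L\le5\log_2n$. A protocol whose error probability, averaged over $j$, is at most $n^{-10}$ writes at least $cJn^{2-10/L}$ bits in the worst case.*

*Proof.* See Appendix B. ∎

### D. Necessary cost

**Theorem 3 (Lower bound).** *There are absolute constants $c,q_0>0$ with the following property. Fix $N\ge20$, weights $\tau_k>0$ summing to one, and $\gamma\in(0,1)$. Suppose that $S\ge(M\kappa)^3$ and*

$$
q=\min\{M,\ \kappa,\ (\kappa^2\ell)^{1/3}\}\ge q_0 .
$$

*Then there is a family of instances of the form (1), with at most $S$ states, such that:*

1. *Assumptions 1 and 2 hold with $\lambda=\gamma^2(1-\gamma)^2\min_k\tau_k/(32M)$.*
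2. *The transition kernel, features, rewards and target policy are known to all agents. The importance weights are at most $16/\gamma^2$.*
3. *Any protocol that, on every instance of the family, gives agent 1 a vector with $J_{\rm PB}\le1/4$ with probability at least $2/3$ has cost at least*

$$
c\,M\,q^{1-11/N}/\log^5q .
$$

*This holds even if every bit is heard by all agents. If $\kappa=(1-\gamma^2)^{-1/2}$, the family can be chosen on-policy.*

*Proof.* See Appendix C. ∎

An agent that knows the environment and its own behavior can simulate any amount of experience. Theorem 3 therefore also applies to algorithms that learn from trajectories.

In the hard instances the agents occupy separate territories, and the target chain is reducible. The first property forces the second: whenever the importance weights are defined, the support of $d^{\phi_k}$ is closed under $p^\pi$.

**Corollary 1 (Cube-root law).** *Let $M$ and $\kappa$ be sufficiently large, let $(M\kappa)^3\le S\le2^\kappa$, and let $\lambda$ be at most the value in Theorem 3. Consider any connected network with $N\ge\log_2M$. Under Assumptions 1 and 2, the least worst-case cost of reaching $J_{\rm PB}\le\varepsilon^2\le1/4$ with probability $2/3$ is*

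$$
M\min\{M,(\kappa^2\log S)^{1/3}\},
$$

*up to factors polylogarithmic in $NM\kappa/(\lambda\varepsilon)$. For $\kappa=(1-\gamma^2)^{-1/2}$, the same holds within the class of on-policy networks.*

*Proof.* Since $\ell\le\kappa$, we have $\ell\le(\kappa^2\ell)^{1/3}\le\kappa$. Since $N\ge\log_2q$, we have $q^{11/N}\le2^{11}$. Now apply Theorems 1 and 3 and Lemma 1. ∎

## V. Conclusion

When the feature map is shared, and in the range of Corollary 1, the communication needed to pool different behavior policies grows as $\kappa^{2/3}$ until it reaches the cost of sending a matrix. On-policy, this is the cube root of the horizon.

Algorithm 1 gives up two conveniences of diffusion GTD, since it uses $M\times M$ matrices locally and needs a spanning tree. We do not know whether its cost can be reached with linear memory. The exact exponent for a fixed number of agents, such as two, also remains open.

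## Appendix A: Proof of Theorem 1

**Sampling.** We use the matrix Bernstein inequality [23]. Suppose that independent, centered, symmetric $d\times d$ matrices have norms at most $u$, and that the sum of their expected squares has norm at most $v$. Then the norm of their sum exceeds $t$ with probability at most $2d\exp(-t^2/(2v+2ut/3))$.

Let $Y_i=Z+\lambda_iI$. We show by induction that, except with probability $ip/i_*$,

$$
-\eta_iY_i\preceq Z_i-Z\preceq\eta_iY_i . \tag{5}
$$

This holds for $i=0$, because $Z\preceq5I$.

Assume it for $i-1$, and put $B=Z_{i-1}+\lambda_{i-1}I$. Then $Y_i/2\preceq B\preceq3Y_i$. By (3), each matrix $\omega_iY_i^{-1/2}zz^\top Y_i^{-1/2}$ therefore has norm at most $1/m_i$.

The rounding error of $\mu_k/\omega_i$ has magnitude at most one and variance at most $\mu_k/\omega_i$. So, before truncation, the inequality applies to $Y_i^{-1/2}(Z_i-Z)Y_i^{-1/2}$ with $u=v=1/m_i$. It shows that (5) fails with probability at most $4Me^{-m_i\eta_i^2/3}\le p/(2i_*)$.

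The expected length of the list is $3m_i\operatorname{tr}(B^{-1}Z)\le12Mm_i$. By the Chernoff bound, truncation occurs with probability at most $e^{-4Mm_i}\le p/(2i_*)$. This completes the induction.

**Conditioning.** Assume (5) for $i=i_*$. Since $\lambda_{i_*}\le\lambda$ and $\eta\le1/4$,

$$
\tfrac12\Sigma\preceq\tilde\Sigma\preceq\tfrac32\Sigma,\qquad
\tfrac12\Gamma\preceq\tilde\Gamma\preceq\tfrac32\Gamma,\qquad
|u^\top(\tilde A-A)v|\le2\eta|u|_\Sigma|v|_\Gamma .
$$

Thus $E=\tilde\Sigma^{-1/2}A\tilde\Gamma^{-1/2}$ satisfies $\|E-\tilde E\|\le4\eta$ and $\|E^{-1}\|\le3\kappa/2$. For every $v$,

$$
|Ev|\le|\tilde Ev|+4\eta|v|\le\sqrt2\,|Rv|,\qquad
|Rv|\le|Ev|+8\eta|v|\le\chi|Ev| .
$$

So the singular values of $F=ER^{-1}$ lie in $[1/\chi,\sqrt2]$.

**Iteration.** Let $y^o=F^{-1}\bar b$, which has norm at most $\sqrt2\chi$. In the singular bases of $F$, the recursion for $(\theta,y-y^o)$ splits into the blocks

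$$
\begin{bmatrix}\beta&-\sigma\\ \sigma\beta&1-\sigma^2\end{bmatrix},\qquad \frac1{2\chi}\le\sigma\le\frac1{\sqrt2}.
$$

Each block has determinant $\beta$ and trace in $[-2\sqrt\beta,2\sqrt\beta]$. Both eigenvalues therefore have modulus $\sqrt\beta$. By the Schur form, the $i$-th power of the block has norm at most $(1+4i)\beta^{i/2}$, and these norms sum to $O(\chi^2)$.

Rounding perturbs each step by $O(c\varepsilon/\chi^2)$. With suitable constants in Algorithm 1, the last iterate satisfies $|y-y^o|\le\varepsilon/2$. Hence

$$
J_{\rm PB}(\hat w)\le\tfrac32|\bar b-Fy|^2\le3|y-y^o|^2\le\varepsilon^2 .
$$

**Cost.** Put $\mathcal L=\log(NM\kappa/(\lambda\varepsilon p))$. The iterates have norm $O(\chi^2)$, while $\|F_k\|\le1/(2\eta)$ and $|\bar b_k|\le\sqrt2$. So $O(\mathcal L)$ bits per coordinate suffice. We fix this word length, so that the cost is also bounded when the sampling fails.

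Step 2 costs $O(M\chi\mathcal L^2)$ bits and step 1 costs $O(M\ell\eta^{-2}\mathcal L^2)$ bits. Both $\chi$ and $\ell\eta^{-2}$ are $O(\ell+(\kappa^2\ell)^{1/3})$.

For the other term of the minimum, note that $\sigma_{\min}(A)\ge\lambda/\kappa$. It is therefore enough to add the $A_k$ and $b_k$ with $O(\mathcal L)$ bits per entry and solve locally. ∎

## Appendix B: Proof of Theorem 2

We condition on the transcript and reveal the matrices on the directions where the transcript has made them predictable. On the remaining directions, their product maps every vector to a nearly uniform one. A determinant identity then shows that an eigenvalue near one cannot be ruled out.

Throughout, set

$$
t=n^{-5/L}\le\tfrac12,\qquad D=nt^2/8\ge\sqrt n/8 .
$$

### 1) Standard facts

Let $x$ be uniform on the unit sphere of $\mathbb R^m$. For a unit vector $e$, a number $s\ge0$, an invertible matrix $T$ and a vector with $|v|<1$,

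$$
\Pr(e^\top x>s)\le e^{-ms^2/2},\qquad
\mathbb E|Tx|^{-m}=\frac1{|\det T|},\qquad
\mathbb E|x-v|^{-m}=\frac1{1-|v|^2}. \tag{6}
$$

These are the spherical cap bound [24], the volume of an ellipsoid in polar coordinates, and the normalization of the Poisson kernel.

For $W$ Haar distributed on $O(n)$, with $n$ even and $0<\rho<1$,

$$
\Pr(W\text{ is far})\ge\tfrac13,\qquad
\mathbb E\det(I-\rho W)=1,\qquad
\mathbb E\det(I-\rho W)^{-2}=(1-\rho^2)^{-3}. \tag{7}
$$

For the first, the eigenangles of a Haar matrix in $SO(n)$ have intensity at most $n/\pi$ on $[0,\pi]$ [25, Ch. 3]. The probability is therefore at least $(1-1/\pi)/2$. The second holds because every nonempty principal minor has mean zero, as one sees by negating a row. The third is Molien's formula for the polynomial invariants of two vectors under $O(n)$, which are freely generated by the three inner products [26].

### 2) Products of spread isometries

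Call a random isometry $U:V\to V'$ between spaces of equal dimension *spread* if

$$
\Pr\big((Ux,Ux')\in\mathcal G\big)\le e^D\nu(\mathcal G)+e^{-n^5} \tag{8}
$$

for every orthonormal pair $x,x'\in V$ and every Borel set $\mathcal G$. Here $\nu$ is the uniform law on orthonormal pairs in $V'$.

**Lemma 2.** *Let $U_l:V_{l-1}\to V_l$, for $1\le l\le L$, be independent and spread, with $\dim V_l=m>n/2$. Let $f>0$ be smooth on the unit sphere of $V_L$, with mean $\bar f$ and with $|\nabla f|\le\Lambda f$, where $\Lambda=10^5n^4$. If $n$ is large, then for every unit $x\in V_0$,*

$$
\tfrac12\bar f\le\mathbb Ef(U_L\cdots U_1x)\le2\bar f .
$$

*Proof.* Put $f_0=f$ and $f_{i+1}(x)=\mathbb Ef_i(Ux)$, where $U=U_{L-i}$. Each $f_i$ has mean $\bar f$. For an orthonormal pair $x,x'$,

$$
\langle\nabla f_{i+1}(x),x'\rangle=\mathbb E\langle\nabla f_i(Ux),Ux'\rangle . \tag{9}
$$

In particular, neither the mean nor the maximum of $|\nabla f_i|$ increases with $i$. They are at most $\Lambda\bar f$ and $\Lambda e^{\pi\Lambda}\bar f$, respectively.

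Let $\mathcal G$ be the set of pairs $(y,y')$ with $\langle\nabla f_i(y),y'\rangle>t|\nabla f_i(y)|$. Under $\nu$, its conditional probability given any $y$ is at most $e^{-(m-1)t^2/2}\le e^{-2D}$. Integrating (8) over level sets gives

$$
\mathbb E\big[|\nabla f_i(Ux)|\,\mathbf 1_{\mathcal G}(Ux,Ux')\big]
\le\big(e^{-D}+e^{\pi\Lambda-n^5}\big)\Lambda\bar f\le2\Lambda e^{-D}\bar f .
$$

Splitting (9) according to $\mathcal G$ and maximizing over $x'$, we obtain

$$
|\nabla f_{i+1}(x)|\le t\,\mathbb E|\nabla f_i(Ux)|+2\Lambda e^{-D}\bar f .
$$

By induction, $|\nabla f_i|\le t^i\Lambda f_i+4\Lambda e^{-D}\bar f$. Since $t^L=n^{-5}$, the gradient of $\ln(f_L+\bar f)$ is uniformly $O(1/n)$. As $f_L$ equals $\bar f$ somewhere, the claim follows. ∎

### 3) Making the matrices spread

Fix the coins so that the average error is still at most $n^{-10}$. Suppose, for a contradiction, that the protocol writes at most $\mathsf B\le Jn(D-1)/48$ bits.

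After the protocol ends, we reveal further information. For each $j$ we maintain subspaces $Q_{0,j},\dots,Q_{L,j}$ of equal dimension, initially zero. The matrix $U_{l,j}$ maps $Q_{l-1,j}$ onto $Q_{l,j}$, and this restriction has been revealed. Call $j$ *open* if $\dim Q_{0,j}<n/2$.

Let $\mathcal P$ be the law of the inputs given the transcript and everything revealed so far. Let $\mathcal H$ be the Haar law conditioned only on the revealed restrictions.

Suppose that, for some open $j$ and some $l$, the restriction of $U_{l,j}$ to $Q_{l-1,j}^\perp$ is not spread under $\mathcal P$. Choose $x,x',\mathcal G$ violating (8), and ask whether $(U_{l,j}x,U_{l,j}x')\in\mathcal G$.

- If the answer is no, reveal nothing else.
- If it is yes, reveal the successive images of $x,x'$ under $U_{l,j},\dots,U_{L,j}$, and their successive preimages under $U_{l-1,j},\dots,U_{1,j}$. Each of the subspaces for this $j$ gains two dimensions.

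Repeat until no violation remains. The choices can be made measurably: by regularity and lower semicontinuity, a violation is witnessed by a pair from a countable dense set and a finite union of sets from a countable base.

Each answer is yes with probability greater than $e^{-n^5}$, and there are at most $Jn$ such answers. So the process stops almost surely. Given the past, every transcript bit and every revealed item depends on one player's input. Hence **the players' inputs remain independent under $\mathcal P$**.

Let $\Delta=\mathrm{KL}(\mathcal P\|\mathcal H)$. Initially $\mathbb E\Delta$ is the entropy of the transcript, which is at most $\mathsf B$.

Consider a question whose event $\mathcal E$ has probability $p$ under $\mathcal P$ and $p_0<e^{-D}p$ under $\mathcal H$. Let $\Delta_1$ and $\Delta_0$ be the divergences after conditioning both laws on $\mathcal E$ and on its complement. The chain rule gives

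$$
\Delta=p\ln\frac p{p_0}+(1-p)\ln\frac{1-p}{1-p_0}+p\Delta_1+(1-p)\Delta_0 .
$$

After a no, the new divergence is $\Delta_0-\ln(1-p_0)$. After a yes, its expectation is at most $\Delta_1$, again by the chain rule. Therefore

$$
\mathbb E\Delta_{\rm new}\le\Delta-p\ln(p/p_0)-(1-p)\ln(1-p)\le\Delta-p(D-1).
$$

Since $\Delta\ge0$, the expected number of yes answers is at most $\mathsf B/(D-1)$. Closing an index takes at least $n/4$ of them. For a uniformly random $j$, it follows that

$$
\Pr(j\text{ is not open at the end})\le\frac{4\mathsf B}{Jn(D-1)}\le\frac1{12}. \tag{10}
$$

### 4) A determinant identity

Condition on the final information $\mathcal F$, fix an open $j$, and drop it from the notation. Let $V=Q_0^\perp$ and $V'=Q_L^\perp$, which have dimension $m>n/2$. The matrix $W_0=WP_{Q_0}$ is known. The restriction $W':V\to V'$ of $W$ is a product of $L$ independent spread isometries.

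For $0<\rho<1$, define

$$
\Phi_\rho=\frac1{\det(I-\rho W)},\qquad \Theta=\rho P_V(I-\rho W_0)^{-1}\big|_{V'} .
$$

Factoring out $I-\rho W_0$ and using Sylvester's determinant identity,

$$
\det(I-\rho W)=\det(I-\rho W_0)\,\det(I_V-\Theta W').
$$

For a unit $y\in V'$, let $z=(I-\rho W_0)^{-1}y$. The decomposition $z=y+\rho W_0z$ is orthogonal, so $|z|^2=1+\rho^2|P_{Q_0}z|^2$. Hence

$$
1-|\Theta y|^2=(1-\rho^2)|z|^2, \tag{11}
$$

and in particular $\|\Theta\|\le\rho$.

By (6), $1/\det(I_V-\Theta W')$ is the mean of $|x-\Theta W'x|^{-m}$ over unit vectors $x\in V$. For fixed $x$, the function $f(y)=|x-\Theta y|^{-m}$ satisfies $|\nabla f|\le nf/(1-\rho)$.

Suppose that $n/(1-\rho)\le\Lambda$. By Lemma 2, we may replace $W'x$ by an independent uniform unit vector $y\in V'$, changing the expectation by a factor of at most two. Averaging over $x$ with (6), and then using (11), gives

$$
\frac{h(\rho)}{2(1-\rho^2)}\le\mathbb E[\Phi_\rho\mid\mathcal F]\le\frac{2h(\rho)}{1-\rho^2},
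\qquad
h(\rho)=\frac{\mathbb E_y|(I-\rho W_0)^{-1}y|^{-2}}{\det(I-\rho W_0)} . \tag{12}
$$

### 5) The contradiction

Take $\rho=1-1/(640n^3)$ and $\rho'=1-(1-\rho)/48$. Both are admissible in (12).

Call a matrix $T$ *regular* if $\|T\|\le1$ and $\sigma_{\min}(I-T)\ge1/(32n^2)$. For regular $T$ we have $\|(I-\rho T)^{-1}\|\le64n^2$. Therefore

$$
I-\rho'T=(I-\Xi)(I-\rho T),\qquad \|\Xi\|\le\frac1{10n},\qquad 0.9\le\det(I-\Xi)\le e^{0.1},
$$

where $\Xi$ commutes with $T$. This has two consequences.

- If $W$ is not near, then it is regular, and so $\Phi_{\rho'}\le2\Phi_\rho$.
- If $j$ is open and $W_0$ is regular, then $h(\rho')\ge h(\rho)/2$. Since $1-\rho^2\ge24(1-\rho'^2)$, (12) gives $\mathbb E[\Phi_{\rho'}\mid\mathcal F]\ge3\,\mathbb E[\Phi_\rho\mid\mathcal F]$.

Moreover, $W_0$ is regular whenever $W$ is far. Indeed, for a unit $v$ with $a=|P_Vv|$,

$$
|v-W_0v|\ge\max\Big\{\frac1{2n}-a,\ 1-\sqrt{1-a^2}\Big\}\ge\frac1{32n^2}.
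$$

Now let $j$ be uniformly random. Let $\mathcal A$ be the event that $j$ is open, is labeled far, and has a regular $W_0$. This event is determined by $j$ and $\mathcal F$.

By (7) and Markov's inequality, $\Pr(\Phi_\rho<1/12)\le1/12$. Together with (10), this gives

$$
\Pr\big(\mathcal A,\ \Phi_\rho\ge\tfrac1{12}\big)\ge\tfrac13-\tfrac1{12}-\tfrac1{12}-n^{-10}\ge\tfrac1{12}.
$$

The two consequences above then yield

$$
\mathbb E[\Phi_{\rho'};\ \mathcal A,\ W\text{ near}]\ge3\,\mathbb E[\Phi_\rho;\mathcal A]-2\,\mathbb E[\Phi_\rho;\mathcal A]\ge\frac1{144}.
$$

The protocol errs on the event on the left. By Cauchy–Schwarz and (7),

$$
144^{-2}\le n^{-10}(1-\rho'^2)^{-3}=O(1/n),
$$

which is false for large $n$. So the protocol writes more than $Jn(D-1)/48\ge cJn^{2-10/L}$ bits. ∎

## Appendix C: Proof of Theorem 3

We encode the matrices of Theorem 2 in the behavior policies, and use a policy evaluation protocol to detect slow modes.

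### 1) Parameters

Let $c_1$ be a small absolute constant, and choose:

- $n$, the largest power of two with $5n\log_2n\le c_1q$;
- $L$, the largest even integer not exceeding $\min\{N,5\log_2n\}$;
- $J=\lfloor M/(nL)\rfloor$;
- $g$, the largest power of two not exceeding $\min\{\ell/8,n\}$.

Then $n\ge cq/\log q$, $L\ge20$, $J\ge M/(2nL)$ and $g\ge c\log n$. Also,

$$
n^3L^2/g\le\max\{16(nL)^3/\ell,\ (nL)^2\}\le\max\{16c_1^3,c_1^2\}\,\kappa^2 . \tag{13}
$$

Arrange $JnL$ of the feature coordinates into $J$ blocks. Each block has $L$ layers of size $n$, indexed modulo $L$. Split each layer into groups of size $g$.

Let $\mathcal U$ map layer $l-1$ of block $j$ to layer $l$ by $U_{l,j}$, and put

$$
K=nL(\mathcal U-\mathcal U^\top).
$$

Agent $l\le L$ is *active* and holds $U_{l,1},\dots,U_{l,J}$. It owns every *pair* $(\mathcal I,\mathcal I')$ formed by a group in layer $l-1$ and a group in layer $l$ of the same block. Each group belongs to $2n/g$ pairs.

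By (6) and two $1/4$-nets, a fixed $g\times g$ submatrix of a Haar matrix has norm above $2s$ with probability at most $81^ge^{-ns^2/2}$. So, for each $j$, with probability at least $1-n^{-12}$ every submatrix indexed by a pair has norm at most $C\sqrt{g/n}$.

An agent replaces by zero any of its matrices that violates this bound. In every case $K$ is block diagonal and skew-symmetric, with $\|K\|\le2nL$ and $\|(I+K)^{-1}\|\le1$.

### 2) Encoding a matrix in signs

Every $g\times g$ matrix $G$ with $\|G\|\le1/2$ can be written as

$$
G=\mathbb E[vu^\top], \tag{14}
$$

where each of $u$ and $v$ is uniform on $\{\pm1\}^g$.

To see this, follow [22] and let $G'$ have entries $\sin(\pi G_{ab}/2)$. The operator norm is submultiplicative under entrywise products, so $\|G'\|\le\sinh(\pi/4)<1$. Take two standard Gaussian vectors with cross-covariance $G'$, and let $v,u$ be their signs. Their correlations are $(2/\pi)\arcsin G'_{ab}=G_{ab}$.

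### 3) Two clocks

A *clock* is a finite Markov chain with a start distribution, a number $\varpi\le1/2$, and a vector $y\in\mathbb R^2$ at each state. Run the chain by making a transition with probability $\varpi$ and restarting otherwise. Draw $y$ from the stationary law of this process. Let $y'$ be the vector after one further transition without a restart, and put $d=y-\gamma y'$.

We need $|y|\le4/\gamma$ and

$$
\mathbb Eyy^\top=\sigma I,\qquad \mathbb Edd^\top=\sigma'I,\qquad
\mathbb Eyd^\top=a\begin{bmatrix}1&-\varrho\\ \varrho&1\end{bmatrix}, \tag{15}
$$

with $\sigma\ge1/2$, $\sigma'\ge(1-\gamma)^2\sigma$, $a>0$ and $\varrho\ge c\kappa$.

*On-policy clock, for $\kappa=(1-\gamma^2)^{-1/2}$.* Use a deterministic cycle of length $\lceil2\pi/\sqrt{1-\gamma}\rceil$, with a uniform start and $\varpi=1/2$. Let $h$ be $2\pi$ divided by this length, and give state $i$ the vector $(\cos hi,\sin hi)$. Then (15) holds with

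$$
\sigma=\frac12,\quad \sigma'=\frac{1-2\gamma\cos h+\gamma^2}{2},\quad a=\frac{1-\gamma\cos h}2,\quad
\varrho=\frac{\gamma\sin h}{1-\gamma\cos h}.
$$

Since $\sqrt{1-\gamma}/2\le h\le\sqrt{1-\gamma}$, we have $\varrho\ge c\kappa$.

*Clock for arbitrary $\gamma$.* The states are $(i,0)$ and $(i,1)$ for $i\in\mathbb Z_4$, together with an absorbing sink. Their vectors are $e_i=(\cos\frac{\pi i}2,\sin\frac{\pi i}2)$, $(4/\gamma)e_i$ and $0$, respectively. From $(i,0)$ the chain moves to $(i,1)$ or $(i+1,1)$ with equal probability, and from there to the sink.

The start is uniform on the states $(i,0)$, and $\varpi=\gamma^2(1+7/\kappa)/16$. The two levels have stationary masses $1-\varpi$ and $\varpi(1-\varpi)$. Hence

$$
(\sigma,\sigma',a)=\frac{1-\varpi}2\Big(2+\frac7\kappa,\ 14+\frac7\kappa,\ \frac7\kappa\Big),\qquad \varrho=\frac{2\kappa}7 .
$$

In particular, $\sqrt{\sigma\sigma'}/a\le\kappa$.

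### 4) The decision process

A state consists of a pair $(\mathcal I,\mathcal I')$, two sign vectors $u,v\in\{\pm1\}^g$, and a clock state with vector $y=(y^1,y^2)$. If agent $l$ owns the pair, the feature vector equals $\alpha_ly^1u$ on $\mathcal I$, equals $\alpha_ly^2v$ on $\mathcal I'$, and is zero elsewhere. Here

$$
\alpha_l^2=\frac{\gamma^2\min_k\tau_k}{16g\,\tau_l},
$$

so that all features have norm at most one.

The action *go* advances the clock and changes nothing else. For each state there is also an action that jumps to it. The target policy always plays *go*. None of this depends on the matrices.

Active agent $l$ plays *go* with probability $\varpi$ and otherwise jumps. To choose the destination, it draws one of its pairs uniformly and draws the clock state from the start distribution. It draws $(u,v)$ from (14) with

$$
G=\frac{2n^2L}{g\varrho}\,\mathcal U_{\mathcal I'\mathcal I} .
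$$

This is allowed, because $\|G\|\le C\sqrt{n^3L^2/g}/\kappa\le1/2$ by (13) when $c_1$ is small. The other agents also play *go* with probability $\varpi$, and otherwise jump to a state with zero features that is absorbing under *go*. All importance weights are at most $1/\varpi\le16/\gamma^2$.

If $JnL<M$, add for each unused coordinate a state that is absorbing under *go* and has the corresponding unit feature vector. The active agents direct half of their jumps uniformly to these states, where the reward will be zero. This adds a diagonal block on which Assumption 1 holds and the norm in (2) equals one. It only adds a nonnegative term to $J_{\rm PB}$, so we omit it below.

The number of states is at most $CM^2\kappa\,4^g\le CS^{11/12}\le S$.

In the stationary law of an agent, the clock is independent of the pair and the signs. The products $\tau_l\alpha_l^2$ are all equal. Summing (15) over the pairs therefore gives

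$$
\Sigma=\psi\sigma I,\qquad\Gamma=\psi\sigma'I,\qquad A=\psi a\,(I+K), \tag{16}
$$

for a known constant $\psi\ge\gamma^2\min_k\tau_k/(16M)$. This yields the stated $\lambda$.

With the second clock, (2) follows from $\sqrt{\sigma\sigma'}/a\le\kappa$. With the first clock, every $d^{\phi_k}$ is uniform along each cycle and hence stationary for $\pi$. The network is then on-policy, and (2) follows from Lemma 1.

For a commonly known vector $f\ne0$ on the used coordinates, let the reward at $s$ be $x_s^\top f/(|f|\sqrt{\psi\sigma})$. Its mean square is one. By (16), any $\hat w$ with $J_{\rm PB}(\hat w)\le1/4$ has a known scalar multiple $w$ that satisfies

$$
|f-(I+K)w|\le|f|/2 . \tag{17}
$$

Suppose a protocol of cost $\mathsf B$ succeeds on all these instances. The inactive agents have no private data, so the active ones can simulate them with shared coins. One *call* to the protocol thus writes at most $L\mathsf B$ bits on a blackboard. With probability at least $2/3$, it gives agent 1 a vector satisfying (17).

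### 5) Raising the accuracy

Put $\iota=n^{-31}$. To solve $(I+K)u=v$ for a commonly known $v$, start from $u=0$ and $f=v$, and repeat the following steps while $f\neq0$.

1. Make a call with $f$. If $|w|\le2|f|$, agent 1 publishes a vector $w'$ within $\iota|f|$ of $w$. Otherwise it publishes $w'=0$.
2. Each active agent publishes its share of $Kw'$ to accuracy $\iota|f|/L$. All agents then form the same vector $f'$, within $\iota|f|$ of $f-(I+K)w'$.
3. If $|f'|\le\frac23|f|$, replace $(u,f)$ by $(u+w',f')$.

Each share is supported on $2Jn$ coordinates. Using nets of Euclidean balls, the published vectors take $O(M\log n)$ bits in total.

A successful call has $|w|\le\frac32|f|$ and passes the test in step 3. After $C\log n$ repetitions with fresh coins, we therefore have $|f|\le\iota|v|$, except with probability $n^{-13}$. The rounding errors of the accepted steps sum to at most $3\iota|v|$. Hence

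$$
|u-(I+K)^{-1}v|\le4\iota|v|\le n^{-30}|v| .
$$

### 6) Detecting the slow modes

Consider a block $j$ in which no matrix was replaced. The eigenvalues of $\mathcal U$ on this block are the $L$-th roots of the eigenvalues of $W_j$. Since $L$ is even, the least modulus of an eigenvalue of the block $K_j$ is $2nL\sin(\vartheta(W_j)/L)$. This is at least $\sqrt3$ if $W_j$ is far, and at most $1/2$ if $W_j$ is near.

Use shared coins to draw an independent uniform unit vector $v_j$ in each block, and let $T=\lceil20\log_2n\rceil$. We have

$$
|(I+K_j)^{-T}v_j|^2=v_j^\top(I+K_j^\top K_j)^{-T}v_j .
$$

If $W_j$ is far, the norm on the left is at most $2^{-T}$. If $W_j$ is near, it is at least $(2/\sqrt5)^T|e^\top v_j|$, for a unit vector $e$ independent of $v_j$. Except with probability $n^{-12}$ we have $|e^\top v_j|\ge n^{-13}$, and then the norm is at least $4\cdot2^{-T}$.

Apply the procedure of part 5 a total of $T$ times in succession, starting from the stacked vector of the $v_j$. Except with probability $Tn^{-13}$, the total error is at most $n^{-27}\sqrt J$. In that case the error exceeds $2^{-T}$ in at most $n^{-12}J$ blocks.

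Label a block near if its computed norm exceeds $\frac52\,2^{-T}$, and far otherwise. The error probability, averaged over $j$, is at most $3n^{-12}+Tn^{-13}\le n^{-10}$. The whole procedure makes $O(\log^2n)$ calls, so Theorem 2 gives

$$
C\log^2n\,(L\mathsf B+M\log n)\ge cJn^{2-10/L}\ge cMn^{1-10/L}/L .
$$

Since $L\ge20$, the term $M\log n$ is negligible for large $n$. Thus $\mathsf B\ge cMn^{1-10/L}/\log^4n$.

Finally, either $L\ge N-1$, in which case $10/L\le11/N$, or $L\ge5\log_2n-2$, in which case $n^{10/L}=O(1)$. Substituting $n\ge cq/\log q$ completes the proof. ∎

## References

[1] S. Valcarcel Macua, J. Chen, S. Zazo, and A. H. Sayed, "Distributed policy evaluation under multiple behavior strategies," arXiv:1312.7606.

[2] R. S. Sutton et al., "Fast gradient-descent methods for temporal-difference learning with linear function approximation," *ICML*, 2009.

[3] L. Cassano, K. Yuan, and A. H. Sayed, "Multi-agent fully decentralized value function learning with linear convergence rates," arXiv:1810.07792.

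[4] M. S. Stanković, M. Beko, and S. S. Stanković, "Distributed value function approximation for collaborative multi-agent reinforcement learning," arXiv:2006.10443.

[5] P. Mangold et al., "SCAFFLSA: Taming heterogeneity in federated linear stochastic approximation and TD learning," *NeurIPS*, 2024.

[6] R. Liu and A. Olshevsky, "Distributed TD(0) with almost no communication," arXiv:2305.16246.

[7] S. Salgia and Y. Chi, "The sample-communication complexity trade-off in federated Q-learning," arXiv:2408.16981.

[8] J. K. Ziomek, J. Wang, and Y. Yang, "Settling the communication complexity for distributed offline reinforcement learning," arXiv:2202.04862.

[9] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[10] S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," *SODA*, 2020.

[11] M. Ghadiri et al., "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024.

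[12] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

[13] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.

[14] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, 2011.

[15] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford, "Single pass spectral sparsification in dynamic streams," *FOCS*, 2014.

[16] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, 1964.

[17] M. B. Cohen et al., "Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs," *STOC*, 2017.

[18] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," *FOCS*, 2017.

[19] A. A. Razborov, "On the distributional complexity of disjointness," *Theoret. Comput. Sci.*, 1992.

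[20] W. T. Gowers and E. Viola, "Interleaved group products," arXiv:1804.09787.

[21] D. Bakry and M. Émery, "Diffusions hypercontractives," *Séminaire de Probabilités XIX*, 1985.

[22] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Adv. Math.*, 1979.

[23] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[24] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, 1997.

[25] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[26] H. Weyl, *The Classical Groups*. Princeton Univ. Press, 1939.
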